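# Sharp Bounds for Linkage Attacks With Wrong and Missing Auxiliary Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linkage attack, an adversary who knows $m$ values about an individual searches for that individual among the $n$ records of a database. Merener proved that $m\ge \log(n/(1-p))/\log((1+\sigma)/(2\sigma))$ random values suffice to find, with probability $p$, a record with similarity $\sigma$ to the target. That theorem requires every auxiliary value to be accurate within a known tolerance, and the auxiliary record to have the same support as the target. Removing these hypotheses was left open.

We remove them, keeping the random sampling and the pseudometric on values. We assume only that the correct values form at least a fraction $a$ of the auxiliary record and a fraction $b$ of the target. The other values are arbitrary, but fixed before sampling. Our attacks output records of the database and do not know where the errors are. Put $q=2\sigma/((1+\sigma)b)$. If $q<2-1/a$, then $O(\log n)$ values give any fixed success probability below 1 on every database, without knowledge of the tolerance. If $q>2-1/a$, no number of values guarantees more than $1/2$. For $a=b=1$ we recover Merener's bound exactly.

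For fixed $0<q<a<1$ and $p$, we then show that the worst-case number of values needed is
$$\frac{\log n}{C}+\Phi^{-1}(p)\sqrt{\frac{V\log n}{C^3}}+O(\log\log n),$$
where $C$ is the binary relative entropy of $a$ with respect to $q$, $V$ is explicit, and $\Phi$ is the normal distribution function. This holds for finding a list of $(\log n)^4$ records that contains one similar to the target. When $q<2-1/a$, it also holds for exactly identifying a target that is similar to no other record.

**Keywords.** Linkage attack, de-anonymization, erroneous auxiliary information, sparse databases

## 1 Introduction

Deleting names from a database does not stop its records from being recognized. A few facts about a person, such as some movie ratings, may fit only one record, and that record then discloses everything else it contains. Narayanan and Shmatikov [11] demonstrated this on the Netflix data, and their attack worked even when some of the facts were wrong.

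Merener [10] found gaps in the proof of the general theorem of [11] and proved a corrected version that holds for every database. This version allows no gross errors. The conclusions of [10] ask for results in which the errors have no uniform known bound, and in which the auxiliary information may contain values that the target lacks.

We answer this question for the precision $a$ and recall $b$ described above. As in [10], the adversary sees $m$ random non-null values of an auxiliary record that has at least $m$ of them. With $q=2\sigma/((1+\sigma)b)$, our results for attacks that output records of the database are as follows.

1. **An extension of the main theorem of [10]** (Theorem 5, Corollary 6). It has explicit bounds, covers the whole range $q<2-1/a$, and does not need the tolerance.

2. **The exact limits of linkage** (Theorem 7). There are explicit numbers $q_L(a)$ such that, for $q_L(a)<q<q_{L+1}(a)$, the supremum of the success probabilities that can be guaranteed on all databases is $1/L$.

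3. **The optimal $m$, up to an additive $O(\log\log n)$** (Theorems 9, 10 and 11). For fixed $q<a<1$, we determine it for lists of $(\log n)^4$ records on arbitrary databases. If also $q<2-1/a$, we determine it for exact identification of isolated targets.

For a single output on arbitrary databases with $a<1$, we determine the order of $m$ but not its leading constant. Proposition 12 shows that this constant can be larger than the one in item 3.

### 1.1 Related Work

The closest results are Theorems 4 and 8 of [10]. From that paper we take the model, the preference for small supports, and the argument of Lemma 1. Datta, Sharma and Sinha [5] prove isolation and information amplification results for a variant of the algorithm of [11], under conditions on the database and on the auxiliary information.

That logarithmically many samples can withstand some contamination is familiar from robust testing [2]. Cohen, Mansour, Moran and Shao [3] learn sets from positive examples, with constant-factor guarantees when no hypothesis fits exactly. One of their algorithms also favors small sets among those that fit most of the sample. Sharp limits for database matching are known for randomly generated databases [1, 4]. Our contribution is to obtain exact thresholds and constants when both the database and the errors are arbitrary.

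We borrow several tools. Lemma 3 uses the double counting behind Johnson's bound [8]. The treatment of the unknown tolerance follows Lepski's method [9]. Our weight update is the Soft-Bayes rule of Orseau, Lattimore and Legg [12], who studied its regret in sequence prediction. Giving more weight to rare attributes goes back at least to [11]. The form of our second-order term, and the change of measure in Theorem 11, come from channel coding [13].

### 1.2 Organization of the Paper

Section 2 sets up the model. Section 3 recalls Merener's theorem and shows why its algorithm must change. Sections 4.1 and 4.2 determine when linkage is possible. Sections 4.3 and 4.4 give the attacks with optimal $m$, and Section 4.5 gives the lower bounds on $m$.

## 2 Preliminaries

### 2.1 Motivation

Suppose that the database holds rental histories and that the auxiliary record is a public page of reviews. The page omits some rented movies. It includes movies seen elsewhere, and some of its ratings differ widely from the private ones. These discrepancies need not resemble random noise: a page shared with a relative may point towards the relative's record. We therefore restrict only their number.

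### 2.2 Definitions

**Notation.** Logarithms are natural, and $d(s\|t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}$. A database $D$ has $n\ge2$ rows, with entries in a set containing the null value $\perp$. Rows with equal entries count as different rows. The set of non-null attributes of $x$ is $supp(x)$, assumed non-empty, and $|x|$ is its size.

The function $sim$ on pairs of values is symmetric and takes values in $[0,1]$. It satisfies $sim(\perp,v)=0$, and $sim(v,v)=1$ for $v\ne\perp$. Throughout, $1-sim$ satisfies the triangle inequality on non-null values. We fix $\sigma\in(0,1)$, $\varepsilon\in[0,1)$ and $a,b\in(0,1]$, and write
$$q=\frac{2\sigma}{(1+\sigma)\,b}.$$

**Definition 1.** For $\lambda\in[0,1)$ let
$$\Gamma_\lambda(x,y)=\{i: sim(x_i,y_i)\ge1-\lambda\},\qquad Sim_{1-\lambda}(x,y)=\frac{|\Gamma_\lambda(x,y)|}{|supp(x)\cup supp(y)|}.$$
Rows $x,y$ are *$\lambda$-close* if $Sim_{1-\lambda}(x,y)\ge\sigma$, and *$\lambda$-far* otherwise. A row is *$\lambda$-isolated* if it is $\lambda$-far from all other rows. Let $\Gamma^*(x,y)$ be the union of the sets $\Gamma_\lambda(x,y)$ over all $\lambda$ for which $x,y$ are $\lambda$-far.

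The sets $\Gamma_\lambda(x,y)$ grow with $\lambda$, so close rows stay close when $\lambda$ increases.

**Definition 2.** An auxiliary database $D'$ assigns a vector $r'$ to each row $r$. Write
$$G=\Gamma_{\varepsilon/2}(r,r'),\qquad g=|G|,\qquad N=|r'|.$$
We call $D'$ *faithful* if every row satisfies
$$g\ge aN\qquad\text{and}\qquad g\ge b|r|. \tag{2.1}$$

Thus $G$ is the set of correct attributes. Nothing is assumed about the other values of $r'$.

**Definition 3.** Let $S$ be a uniformly random $m$-subset of $supp(r')$, where we always assume $N\ge m$. Its elements are called *clues*. An *attack* is a possibly randomized algorithm that receives $D$ and the pairs $(i,r'_i)$, $i\in S$, and outputs a list of rows of $D$. It may depend on numerical parameters, but not on $D'$. It *succeeds* if some listed row is $\varepsilon$-close to the target $r$. A *single-output* attack lists at most one row.

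Our upper bounds hold for each target separately, while our lower bounds hold even for a uniformly random target. An attack can discard clues at random, so additional clues never hurt.

A row $x$ *matches* $i\in supp(r')$ *at level* $\lambda$ if $sim(x_i,r'_i)\ge1-\lambda/2$. By the triangle inequality,
$$x\text{ and }y\text{ both match }i\text{ at level }\lambda\ \Longrightarrow\ i\in\Gamma_\lambda(x,y). \tag{2.2}$$

## 3 The Theorem for Uniformly Bounded Errors

The algorithm $\hat A$ of [10] takes the rows that match every clue at level $\varepsilon$ as its candidates, and returns one of minimum support. In our notation, its guarantee is the following.

**Theorem 4(1) of [10].** *If $D'$ is faithful with $a=b=1$ and $m\ge\frac{\log(n/(1-p))}{\log((1+\sigma)/(2\sigma))}$, then $\hat A$ succeeds on a random target with probability at least $p$.*

Part (2) of that theorem concerns $Sim(x,y)=\sum_i sim(x_i,y_i)/|supp(x)\cup supp(y)|$, for $\sigma<1-\varepsilon$. It follows from $Sim\ge(1-\varepsilon)Sim_{1-\varepsilon}$ by replacing $\sigma$ with $\sigma/(1-\varepsilon)$. The same substitution applies to our upper bounds.

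### 3.1 Cases Outside the Reach of $\hat A$

**Case 1: wrong values.** If $g=aN$ with $a<1$, the target is a candidate with probability at most $a^m$. More information makes it more likely that the target is discarded.

**Case 2: unknown tolerance.** Underestimating $\varepsilon$ can lead to Case 1, and overestimating it is also harmful. Let $sim(v,w)=\max(1-|v-w|,0)$, and let $D=D'$ have rows $(0,\dots,0)$ and $(0.2,\dots,0.2)$, so that $\varepsilon=0$. If $\hat A$ is run with tolerance $0.4$, both rows are always candidates. It may then return the wrong one, whose similarity $Sim_1$ to the target is zero.

## 4 Results

We first collect four lemmas.

**Lemma 1.** *(1) For all rows $x,y$, $\ |\Gamma^*(x,y)|\le qb\max(|x|,|y|)$.*

*(2) Suppose that all non-null entries of $x,y$ are equal, that $|x|=|y|=\lfloor g/b\rfloor$, and that the supports share at most $q(g-1)$ attributes. Then $x,y$ are $\lambda$-far for every $\lambda$.*

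*Proof.* (1) The sets $\Gamma_\lambda(x,y)$ are finite and nested. So $\Gamma^*(x,y)$ is empty, or equals one of them for which $x,y$ are $\lambda$-far. In the latter case its size $\psi$ satisfies $\psi<\sigma(|x|+|y|-\psi)$. Hence $\psi<\frac{\sigma}{1+\sigma}(|x|+|y|)\le qb\max(|x|,|y|)$.

(2) Put $k=\lfloor g/b\rfloor$. The overlap $\psi$ satisfies $\psi\le q(g-1)<qbk$, which gives $\psi/(2k-\psi)<\sigma$. □

Our lower bounds use a single non-null value, so they hold for every $sim$ and $\varepsilon$. To *pad* a row with $g$ attributes is to give it private columns until its support has size $\lfloor g/b\rfloor$.

**Lemma 2** (Hoeffding [7, Theorems 1 and 4]). *Let $T$ be a uniform $k$-subset of a finite set $Z$, let $\Gamma\subseteq Z$, and let $0<s<1$.*

*(1) If $|\Gamma|\le s|Z|$ and $s<t\le1$, then $P[|T\cap\Gamma|\ge tk]\le e^{-k\,d(t\|s)}$.*

*(2) If $|\Gamma|\ge s|Z|$ and $0\le t<s$, then $P[|T\cap\Gamma|\le tk]\le e^{-k\,d(t\|s)}$.*

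*Moreover, $d(t\|s)\ge2(t-s)^2$.*

Let $\varphi$ be the convex function that equals $j(j-1)$ at each integer $j\ge0$ and is linear in between. For $u\in(0,1]$ define
$$q_1(u)=0,\qquad q_\ell(u)=\frac{\varphi(\ell u)}{u\,\ell(\ell-1)}\quad(\ell\ge2).$$
These functions are continuous, with values in $[0,1]$. Also $q_2(u)=\max(0,2-1/u)$, and $q_\ell(u)\to u$ as $\ell\to\infty$.

**Lemma 3.** *Let $\ell\ge2$, and let $M_1,\dots,M_\ell$ be subsets of an $m$-set, each of size at least $um$. Then some $j\ne k$ satisfy $|M_j\cap M_k|\ge q_\ell(u)\max(|M_j|,|M_k|)$.*

*Proof.* Choose an element $i$ uniformly. Let $X_j$ be the indicator of $i\in M_j$, multiplied by an independent Bernoulli variable of mean $w_j=um/|M_j|\le1$. Then $X=\sum_jX_j$ has mean $\ell u$, and Jensen's inequality gives $E[X(X-1)]=E[\varphi(X)]\ge\varphi(\ell u)$. So some $j\ne k$ satisfy
$$u\,q_\ell(u)\le E[X_jX_k]=\frac{|M_j\cap M_k|}{m}\,w_jw_k\le\frac{u\,|M_j\cap M_k|}{\max(|M_j|,|M_k|)}.\qquad\square$$

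When $0<q<a<1$ and $p\in(0,1)$, put
$$\beta=\frac{1-a}{1-q},\qquad J_m(k)=k\log\frac aq+(m-k)\log\beta,$$
$$C=d(a\|q),\qquad V=a(1-a)\log^2\frac{a}{q\beta},\qquad m_0=\frac{\log n}{C}+\Phi^{-1}(p)\sqrt{\frac{V\log n}{C^3}}.$$
Here $0<\beta<1$, and $J_m$ is increasing. Implicit constants, and the meaning of "large $n$", depend only on the fixed numerical parameters and never on the database.

**Lemma 4.** *Fix $0<q<a<1$ and $p\in(0,1)$. Let $K\sim Bin(m,a')$ with $|a'-a|\le1/m$. For large $n$:*

*(1) If $m=\lceil m_0+\frac7C\log\log n\rceil$, then $P[J_m(K)>\log n+6\log\log n]\ge p+m^{-1/2}$.*

*(2) If $m=\lfloor m_0-\frac7C\log\log n\rfloor$, then $P[J_m(K)>\log n-6\log\log n]\le p-m^{-1/2}$.*

*Proof.* Let $z=\Phi^{-1}(p)$. The variable $J_m(K)$ is a sum of $m$ bounded i.i.d. terms. Its standard deviation is $s=\sqrt{V\log n/C}+O(1)$. Its mean is
$$mC+O(1)=\log n+zs\pm7\log\log n+O(1),$$
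with the plus sign in (1) and the minus sign in (2). By the Berry–Esseen theorem [6, XVI.5], the distribution function of the standardized sum is within $O(m^{-1/2})$ of $\Phi$. The probabilities are therefore
$$\Phi\Big(z\pm\frac{\log\log n+O(1)}{s}\Big)+O(m^{-1/2}).$$
Both claims follow, since $s=\Theta(\sqrt m)$ and $\Phi'(z)>0$. □

### 4.1 An Adversary That Does Not Know the Tolerance

Let $M_\lambda(x)$ be the set of clues that $x$ matches at level $\lambda$. The next algorithm rejects a row when too many of its matches are shared with a smaller row that is far from it.

**Algorithm $\tilde A$.** The parameters are $\sigma$, a number $u\in(0,1]$ and an integer $L\ge1$. Put $\tau=q_{L+1}(u)$.

1. Consider the pairs $(x,\lambda)$ in which $x$ is a row and $\lambda=2(1-sim(x_i,r'_i))<1$ for some clue $i$. Call such a pair *plausible* if $|M_\lambda(x)|\ge um$ and
$$|M_\lambda(x)\cap\Gamma^*(x,y)|<\tau\,|M_\lambda(x)|\quad\text{for every row }y\text{ with }|y|\le|x|.$$
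2. Scan the plausible pairs in order of non-decreasing $\lambda$. Keep $(x,\lambda)$ unless $x$ is $\lambda$-close to the row of a pair already kept.
3. Output the rows of the pairs kept.

**Theorem 5.** *Let $0<u<a$ or $u=a=1$, and suppose that $q<\tau=q_{L+1}(u)$. Then $\tilde A$ outputs at most $L$ rows. For every $D$, every faithful $D'$ and every target, it fails with probability at most*
$$e^{-m\,d(u\|a)}+n\,e^{-um\,d(\tau\|q)},$$
*where the first term is omitted if $a=1$.*

*Proof.* Take two kept pairs, first $(y,\lambda')$ and later $(x,\lambda)$. Then $\lambda'\le\lambda$, and $x,y$ are $\lambda$-far. By (2.2), $M_\lambda(x)\cap M_{\lambda'}(y)\subseteq\Gamma^*(x,y)$. The plausibility of the pair whose row has the larger support gives
$$|M_\lambda(x)\cap M_{\lambda'}(y)|<\tau\max(|M_\lambda(x)|,|M_{\lambda'}(y)|).$$
By Lemma 3, there cannot be $L+1$ kept pairs.

Now let $K=|S\cap G|$. By Lemma 2, the first term bounds $P[K<um]$, and this probability is zero if $a=1$. Condition on a value $K\ge um$, so that $S\cap G$ is a uniform $K$-subset of $G$. Let
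$$\lambda_0=\max_{i\in S\cap G}2(1-sim(r_i,r'_i)).$$
Then $\lambda_0\le\varepsilon$ and $M_{\lambda_0}(r)=S\cap G$.

For $|y|\le|r|$, the set $\Gamma^*(r,y)$ does not depend on $S$. By Lemma 1 and (2.1), its size is at most $qb|r|\le qg$. By Lemma 2, it contains $\tau K$ or more elements of $S\cap G$ with probability at most $e^{-um\,d(\tau\|q)}$. A union bound over $y$ shows that $(r,\lambda_0)$ is plausible, except with probability at most the second term.

If it is plausible, then either it is kept or $r$ is $\lambda_0$-close to a kept row. In both cases the attack succeeds. □

Taking $L=1$ gives the extension of Merener's theorem.

**Corollary 6.** *Let $q<2-1/a$ and $p\in(0,1)$. A single-output attack that does not know $\varepsilon$ succeeds with probability at least $p$, for every $D$, faithful $D'$ and target, in each of the following cases.*

*(1) $a=1$ and $m\ge\log(n/(1-p))/\log(1/q)$.*

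*(2) $a<1$ and, for some $u$ with $1/(2-q)<u<a$,*
$$m\ge\max\left\{\frac{\log(2/(1-p))}{d(u\|a)},\ \frac{\log(2n/(1-p))}{u\,d(2-1/u\,\|\,q)}\right\}.$$

For $b=1$, part (1) is exactly the bound of [10]. That bound therefore does not require knowledge of the tolerance.

**Example 1.** Take the values $n=480{,}000$ and $\sigma=0.25$ used for the Netflix data in [10]. Let $b=1$, and let a tenth of each auxiliary record be arbitrary, so that $a=0.9$ and $q=0.4$. With $L=1$, $u=0.8$ and $m=80$, Theorem 5 bounds the failure probability by $0.029+0.046<0.08$.

### 4.2 The Best Success Probability That Can Be Guaranteed

**Theorem 7.** *Let $L\ge1$.*

*(1) If $q<q_{L+1}(a)$ and $p<1/L$, then a single-output attack with $m=O(\log n)$, not knowing $\varepsilon$, succeeds with probability at least $p$ for every $D$, faithful $D'$ and target.*

*(2) If $L\ge2$ and $q>q_L(a)$, then for every $m$ and every $n$ divisible by $L$ there are $D$ and a faithful $D'$ on which every single-output attack succeeds on a random target with probability at most $1/L$. All rows of this $D$ are $\varepsilon$-isolated.*

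*Proof.* (1) Choose $u<a$ with $q<q_{L+1}(u)$. Apply Theorem 5 and output a uniformly random member of the list.

(2) Choose a rational $a'\in[a,1]$ with $q_L(a')<q$. Construct $L$ rows on $N$ columns as follows. Each column is non-null in $\lfloor a'L\rfloor$ or $\lceil a'L\rceil$ rows, the average being $a'L$, and sets of rows of equal size occur equally often. This is possible for arbitrarily large $N$.

Each row has $g=a'N$ attributes. Any two rows share $N\varphi(a'L)/(L(L-1))=q_L(a')g$ of them, which is at most $q(g-1)$ for large $N$. Pad the rows. By Lemma 1 they are pairwise far. Give all of them the same auxiliary record, supported on the original $N$ columns. Then (2.1) holds.

Take $n/L$ copies of this construction on disjoint sets of columns. Given the clues, the target is uniform on the $L$ rows of one copy, and success requires naming it. □

The case $L=2$ shows that the threshold $2-1/a$ in Corollary 6 is sharp. Since $q_L(a)\to a$, the theorem determines the best guarantee for every $q<a$ other than the breakpoints $q_L(a)$. For $q>a$, no fixed positive success probability can be guaranteed.

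### 4.3 Decreasing $m$ by Weighting Rare Attributes

We now keep a weight for each row. A match is rewarded according to how rare it is among the rows that currently carry weight. As long as those rows are far from the target, the target's correct attributes are rare among them on average, so its weight tends to grow. Since weights cannot exceed 1, rows close to the target must eventually carry weight.

In this section $0<q<a<1$, and "matches" means "matches at level $\varepsilon$". Let $Z_y$ be the set of attributes of $G$ that $y$ matches. By (2.2) and Lemma 1,
$$|Z_y|\le qb\max(|r|,|y|)\quad\text{for every }y\text{ that is }\varepsilon\text{-far from }r. \tag{4.1}$$
The adversary does not know $g$, so it tries several guesses $h$, called scales.

**Algorithm $W$.** The parameters are $a,b,\sigma,\varepsilon$ and $\gamma,\delta\in(0,1)$. Put $\eta=(q/(2a))^{2/a}$. Let $k_0$ be the least support size of a row that matches at least $am/2$ clues. If there is no such row, output nothing. For each integer power $h$ of $1+\gamma$ with $\max(bk_0,am)\le h\le2k_0/\eta$, do the following.

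1. Order the clues at random and generate $i_1,\dots,i_m$. When $j$ different clues have been used, repeat each of them with probability $a/h$, and take the next unused clue with the remaining probability $1-ja/h$.
2. Let $\mu_0$ be uniform on the rows with $|x|\le h/b$. For $t=1,\dots,m$, let $\pi_t$ be the total $\mu_{t-1}$-weight of the rows matching $i_t$, and set
$$\mu_t(x)=\mu_{t-1}(x)\Big(\beta+(1-\beta)\frac{\mathbf 1[x\text{ matches }i_t]}{\pi_t}\Big).$$
If $\pi_t=0$, set $\mu_t=\mu_{t-1}$.
3. Add to the output $\lceil\gamma^{-2}\log(1/\delta)\rceil$ independent samples from $\frac1m\sum_{t=1}^m\mu_{t-1}$.

Each $\mu_t$ is a probability distribution. The repetitions in step 1 compensate for the clues being drawn without replacement.

**Theorem 8.** *Let $0<q<a<1$. Algorithm $W$ outputs $O(\gamma^{-1}\lceil\gamma^{-2}\log(1/\delta)\rceil)$ rows. For every $D$, faithful $D'$ and target, it fails with probability at most*
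$$P\Big[J_m(K_\gamma)\le\log\frac n\delta+\frac{3\gamma m}{q}\Big]+3\delta+e^{-a^2m/2},\qquad K_\gamma\sim Bin\Big(m,\frac a{1+\gamma}\Big).$$

*Proof.* There are at most $1+\log(2/(b\eta))/\log(1+\gamma)=O(1/\gamma)$ scales, which gives the size of the list. We may assume $(q/a)^m\le\delta/n$, since otherwise the first term equals 1.

*The right scale is tried.* Let $h$ be the power of $1+\gamma$ with $g\le h<(1+\gamma)g$. By a union bound over sets of positions in the sample, a row with $|y|\le\eta N$ matches at least $am/2$ clues with probability at most
$$2^m\eta^{am/2}=(q/a)^m\le\delta/n.$$
By Lemma 2, the target matches fewer than $am/2$ clues with probability at most $e^{-a^2m/2}$. Hence $\eta N<k_0\le|r|$, except with probability $\delta+e^{-a^2m/2}$. In that case (2.1) gives
$$\max(bk_0,am)\le g\le h<2N<2k_0/\eta,$$
so $h$ is tried.

The number $h$ is not random, and it satisfies $h\ge aN\ge am$ and $|r|\le h/b$. So steps 1–3 at this scale are always well defined, and we analyze them without conditioning on $h$ being tried.

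*The sequence contains uniform samples from $G$.* Condition on $i_1,\dots,i_{t-1}$, with $j$ different attributes among them. Each used attribute is selected next with probability $a/h$. Each unused attribute of $supp(r')$ is selected with probability
$$\frac{1-ja/h}{N-j}\ge\frac ah,$$
because $h\ge aN$.

For the analysis, define indicators $X_t$. If $i_t\notin G$, put $X_t=0$. If $i_t\in G$ was selected with conditional probability $w$, put $X_t=1$ with probability $a/(hw)$, using a fresh coin. Given the past, the event $\{X_t=1,\ i_t=i\}$ then has probability exactly $a/h$ for each $i\in G$. It follows that $i_t$ is uniform on $G$ given the past and $X_t=1$. It also follows that $K=\sum_tX_t$ has distribution $Bin(m,ag/h)$, so $K$ stochastically dominates $K_\gamma$.

*The weight of the target.* Let $f(\pi)=\pi/(\beta\pi+1-\beta)$. This function is increasing and concave on $[0,\infty)$, and $f(1)=1$. Every step multiplies the weight of $r$ by at least $\beta$, and a step with $X_t=1$ multiplies it by $1/f(\pi_t)$. Therefore
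$$1\ge\mu_m(r)\ge\frac{\beta^{m-K}}{n}\prod_{t:X_t=1}\frac1{f(\pi_t)}. \tag{4.2}$$

Call step $t$ *heavy* if $\mu_{t-1}$ gives weight at least $\gamma$ to the rows that are $\varepsilon$-close to $r$, and *light* otherwise. This is determined by the past. By (4.1), every far row of positive weight satisfies $|Z_y|\le qh\le(q+\gamma)g$. At a light step, therefore,
$$E[\pi_t\mid\text{past},X_t=1]=\sum_y\mu_{t-1}(y)\frac{|Z_y|}{g}\le q+2\gamma.$$
Since $\beta q+1-\beta=a$, Jensen's inequality gives
$$E[f(\pi_t)\mid\text{past},X_t=1]\le f(q+2\gamma)\le\frac{q+2\gamma}{a}\le\frac qa\,e^{2\gamma/q}.$$

Let $\theta_t=(q/a)e^{2\gamma/q}$ at light steps and $\theta_t=1$ at heavy steps. Successive conditioning shows that $\prod_{t:X_t=1}f(\pi_t)/\theta_t$ has expectation at most 1. Let $H$ be the number of heavy steps. At least $K-H$ light steps have $X_t=1$. So by Markov's inequality, except with probability $\delta$,
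$$\prod_{t:X_t=1}f(\pi_t)\le\frac1\delta\Big(\frac qa\Big)^{K-H}e^{2\gamma m/q}.$$
Substituting this in (4.2) and using $\log(a/q)\le1/q$, we obtain
$$J_m(K)\le\log\frac n\delta+\frac{H+2\gamma m}{q}.$$

*A close row is listed.* If $J_m(K)>\log(n/\delta)+3\gamma m/q$, the last inequality forces $H>\gamma m$. The distribution in step 3 then gives weight at least $\gamma^2$ to the close rows, and all the samples miss them with probability at most $\delta$. Adding the exceptional probabilities proves the theorem. □

**Theorem 9.** *Fix $0<q<a<1$, $p\in(0,1)$ and $\xi>0$, and let $n$ be large. An attack that knows $\varepsilon$ succeeds with probability at least $p$, for every $D$, faithful $D'$ and target:*

*(1) with a list of at most $(\log n)^4$ rows, if $m\ge m_0+\frac7C\log\log n$;*

*(2) with a list of size bounded independently of $n$, if $m\ge(1+\xi)\log n/C$.*

*Proof.* In each part, discard clues until $m$ is the least integer allowed.

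(1) Run $W$ with $\gamma=\delta=1/m$. The list has $O(m^3\log m)\le(\log n)^4$ rows. The threshold in Theorem 8 is $\log(nm)+3/q\le\log n+6\log\log n$. By Lemma 4(1), the success probability is at least
$$p+m^{-1/2}-O(1/m)\ge p. \tag{4.3}$$

(2) Take $\delta=(1-p)/4$. The quantity $E[J_m(K_\gamma)]/m-3\gamma/q$ does not depend on $m$, and it tends to $C$ as $\gamma\to0$. Fix $\gamma$ so that it exceeds $C/(1+\xi)$. By the law of large numbers, the first term in Theorem 8 tends to zero. □

### 4.4 Exact Identification Under Sparsity

For an isolated target, $O(\log\log n)$ further clues reduce the list to the target itself. Knowledge of $\varepsilon$ is again unnecessary.

**Theorem 10.** *Fix $a<1$, $q<2-1/a$ and $p\in(0,1)$. There is a constant $\kappa$ such that, for large $n$ and $m\ge m_0+\kappa\log\log n$, some single-output attack that does not know $\varepsilon$ has the following property. For every $D$, every faithful $D'$ and every $\varepsilon$-isolated target $r$, it outputs $r$ with probability at least $p$.*

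*Proof.* Note that $q<2-1/a<a$. We first change the meaning of a match. Say that $x$ matches $i$ if it does so at some level $\lambda$ for which $x$ is $\lambda$-isolated. This does not involve $\varepsilon$.

Redefine $G$ as the set of attributes of $supp(r')$ that $r$ matches, and redefine $g$ and $Z_y$ accordingly. Since $r$ is $\varepsilon$-isolated, $G$ can only grow, so (2.1) still holds. Suppose that $r$ and $y\ne r$ both match $i$, and let $\lambda$ be the larger of the two levels. One of the two rows is $\lambda$-isolated, so they are $\lambda$-far, and (2.2) gives $i\in\Gamma^*(r,y)$. Thus (4.1) holds for every $y\ne r$.

The proof of Theorem 8 uses only (2.1), (4.1), and the fact that a row $y$ matches at most $|y|$ attributes. It therefore applies to the new matches, with $r$ as the only close row.

Fix $u$ with $1/(2-q)<u<a$, and put $\tau=2-1/u>q$. Choose disjoint random sets of clues $S_1,S_2$, of sizes
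$$m_1=\lceil m_0+\tfrac7C\log\log n\rceil,\qquad m_2=\lceil\kappa'\log\log n\rceil.$$
Run $W$ on $S_1$ as in Theorem 9(1). Among the listed rows that match at least $um_j$ clues of $S_j$ for both $j=1,2$, output one of minimum support.

Let $K_j=|S_j\cap G|$. For large $n$ we have $m_1\ge m_2$, so both inequalities $K_j\ge um_j$ hold except with probability $2e^{-m_2d(u\|a)}$. Suppose that they hold and that $r$ is listed. An error then requires a listed row $y\ne r$ with $|y|\le|r|$ that passes both tests. Such a row misses at most $(1-u)m_j\le(1-\tau)K_j$ clues of $S_j$, so
$$|Z_y\cap S_j|\ge\tau K_j\qquad(j=1,2). \tag{4.4}$$

Condition on $S_1$, on the list, and on a value $K_2\ge um_2$. Consider a listed $y\ne r$ with $|y|\le|r|$ that satisfies (4.4) for $j=1$. By (4.1) and (2.1),
$$|Z_y\setminus S_1|\le qg-\tau K_1\le q\,|G\setminus S_1|.$$
The set $S_2\cap G$ is a uniform $K_2$-subset of $G\setminus S_1$. By Lemma 2, $y$ satisfies (4.4) for $j=2$ with probability at most $e^{-um_2d(\tau\|q)}$.

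The second stage thus adds at most
$$2e^{-m_2d(u\|a)}+(\log n)^4e^{-um_2d(\tau\|q)}$$
to the failure probability. For a large constant $\kappa'$ this is $O(1/\log n)$, which the margin in (4.3) absorbs. □

**Remark 1.** A database is $(\sigma,\delta)$-sparse with respect to $Sim_{1-\varepsilon}$, in the sense of [10], when at most a fraction $\delta$ of its rows fail to be $\varepsilon$-isolated. Theorem 10 then identifies a random target with probability at least $(1-\delta)p$.

### 4.5 Lower Bounds on $m$

The next theorem matches Theorems 9(1) and 10 up to $O(\log\log n)$ clues, and it matches the constant in Theorem 9(2).

**Theorem 11.** *Fix $0<q<a<1$ and $p\in(0,1)$. For large $n$ there is a database, all of whose rows are $\varepsilon$-isolated, with the following property. If $m\le m_0-\frac7C\log\log n$, then for every attack listing at most $(\log n)^4$ rows there is a faithful $D'$ on which it succeeds on a random target with probability less than $p$.*

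*Proof.* It suffices to treat the largest such integer $m$. Put
$$\nu=\lceil\log n\rceil,\qquad c_0=\nu^4,\qquad g=\lfloor(q-1/\nu)c_0\rfloor,\qquad N=\lfloor g/a\rfloor.$$
Choose $n$ independent uniform $g$-subsets $G_x$ of a set of $c_0$ columns. By Lemma 2, two of them share at least $(q-\frac1{2\nu})g$ columns with probability at most $e^{-g/(2\nu^2)}=o(n^{-2})$. So we can fix the sets with all overlaps at most $q(g-1)$. Use them as supports and pad the rows. By Lemma 1, all rows are isolated.

Choose $D'$ at random. The support of $x'$ consists of $G_x$ and a uniform set of $N-g$ of the other $c_0-g$ columns. Every outcome is faithful.

Present the clues in random order, and write $(y)_j=y(y-1)\cdots(y-j+1)$. Let $s$ be a sequence of $m$ different columns among the $c_0$, with $k$ of them in $G_r$. Averaged over $D'$, its probability for the target $r$ is
$$P_r(s)=\frac{(N-g)_{m-k}}{(c_0-g)_{m-k}}\cdot\frac1{(N)_m}.$$
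Let $U(s)=1/(c_0)_m$ be the uniform distribution on such sequences. We have $m=O(\nu)$ and
$$\frac{c_0}{N}=\frac aq\big(1+O(1/\nu)\big),\qquad\frac{N-g}{c_0-g}=\frac{q\beta}{a}\big(1+O(1/\nu)\big).$$
Each falling factorial differs from the corresponding power by a factor $1+O(m^2/c_0)$. Hence, uniformly in $r$ and $s$,
$$P_r(s)=U(s)\,e^{J_m(k)+O(1)}. \tag{4.5}$$

The success probability is $\frac1n\sum_r\sum_sP_r(s)\,P[r\text{ is listed on input }s]$. By (4.5), the terms with $J_m(k)\le\log n-6\log\log n$ contribute at most
$$O\big((\log n)^{-6}\big)\sum_sU(s)\sum_rP[r\text{ is listed on input }s]=O\big((\log n)^{-2}\big).$$
Under $P_r$, the count $k$ is hypergeometric. Its distribution is within total variation distance $m^2/N$ of $Bin(m,g/N)$, and $g/N=a+O(1/N)$. By Lemma 4(2), the remaining terms contribute at most $p-m^{-1/2}+O(\nu^{-2})$.

The total is less than $p$ for large $n$. So the success probability is less than $p$ for some fixed $D'$. □

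**Remark 2.** For $a=1$, $q<1$ and $m=O(\log n)$, the same construction has $N=g$ and $P_r(s)\le O(q^{-m})U(s)$. A single-output attack then succeeds with probability $O(q^{-m}/n)$. Thus, for fixed parameters, Corollary 6(1) is optimal up to an additive constant among attacks that output a row.

Finally, we show that a single output on arbitrary databases can require many more than $m_0$ clues.

**Proposition 12.** *Fix $a<1$, $q<q_2:=2-1/a$, $p>1/2$ and $\xi\in(0,1)$. For large $n$, a single-output attack that succeeds on a random target with probability at least $p$, for all $D$ and faithful $D'$, must have*
$$m>\frac{(1-\xi)\log n}{(2a-1)\log(q_2/q)}.$$

*Proof.* Let $m$ be the integer part of the right side. Choose $\rho<q/q_2$ so close to $q/q_2$ that $\rho^{(2a-1)m}\ge n^{-1+\xi/2}$. Put
$$N=\lceil\log n\rceil^4,\qquad N_1=\lfloor(1-a)N\rfloor,\qquad w=N-2N_1,\qquad g=N-N_1.$$
Take disjoint sets of columns $E_1,E_2,F$, of sizes $N_1$, $N_1$ and $\lceil w/\rho\rceil$.

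Independently for each row $x$, choose a uniform type $j\in\{1,2\}$ and a uniform $w$-subset $T_x$ of $F$. Give $x$ the support $T_x\cup E_j$ and pad it. Give $x'$ the support $T_x\cup E_1\cup E_2$. Then (2.1) holds.

By Lemma 2, with probability $1-o(1)$ all overlaps $|T_x\cap T_y|$ are at most $(\rho+o(1))w=(\rho q_2+o(1))g\le q(g-1)$. Rows of different types are then far.

Given $D$, $D'$ and $S$, the target is uniform among the rows with $T_x\supseteq S\cap F$. Call these rows consistent. With probability $1-o(1)$, we have $|S\cap F|=(2a-1+o(1))m$. Given the target and such an $S$, each other row is, independently, consistent and of a specified type with probability
$$(\tfrac12+o(1))\rho^{|S\cap F|}\ge n^{-1+\xi/3}.$$
By Chebyshev's inequality, with probability $1-o(1)$ each type makes up a fraction $\frac12+o(1)$ of the consistent rows. The output is close only to rows of its own type. So the success probability, averaged over the construction, is at most $\frac12+o(1)<p$. □

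As $q$ increases to $q_2$, the coefficient of $\log n$ in this bound tends to infinity, while $1/C$ stays bounded. Hence the isolation hypothesis cannot in general be dropped from Theorem 10, even if a close row is accepted as the output.

## 5 Conclusions

We extended Merener's de-anonymization theorem to auxiliary records with arbitrary wrong values, missing values and an unknown tolerance, with no loss in the original case. For attacks that output rows, the threshold for reliable linkage is $q=2-1/a$. Beyond it, the success probability that can be guaranteed falls through values of the form $1/L$.

For fixed $q<a<1$, weighting attributes by their rarity among the current candidates achieves the optimal number of clues, up to $O(\log\log n)$. This holds for lists of $(\log n)^4$ rows on every database, and for exact identification of isolated targets when $q<2-1/a$.

One constant remains open. For a single output on arbitrary databases, with $a<1$, $q<q_2=2-1/a$ and $p>1/2$, our results place the optimal coefficient of $\log n$ between
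$$\max\Big\{\frac1{d(a\|q)},\ \frac1{(2a-1)\log(q_2/q)}\Big\}\qquad\text{and}\qquad\frac1{a\,d(q_2\|q)}.$$
These bounds meet as $a\to1$ with $q<1$ fixed. We have also not treated the breakpoints $q=q_L(a)$.
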